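# Distributed Global Minimization of Fixed-Degree Polynomials: The Optimal Dependence of Communication on the Dimension

Claude

*Autonomous unpublished manuscript*

Abstract— **A network can find the global minimum of a non-convex average by exchanging the coefficients of polynomial proxies. In $d$ variables and degree $m$ there are $\Theta(d^m)$ coefficients, while a gradient has only $d$ entries. We determine when interaction and randomization can avoid this cost. Let $m$ be fixed, let $d$ be large, and let the local objectives be polynomials bounded by one. For $m\ge3$ on the Euclidean ball and $m\ge2$ on the box, we prove that every protocol sends $\Omega(d^m)$ bits across any balanced cut in the worst case. This holds at a small constant accuracy $\epsilon$ that depends only on $m$, with unlimited rounds and local computation. Aggregating the proxies takes $\mathcal O(d^m\log(N/\epsilon))$ bits per link for $N$ agents, so its dependence on $d$ is optimal. Quadratics on the ball are the only nonlinear exception on these two domains: for fixed $N$ and $\epsilon$, they need $\mathcal O(d\log^2d)$ bits.**

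## I. Introduction

Distributed optimization asks a network of agents to minimize the average of their local objectives. Most methods exchange iterates or gradients, and for non-convex objectives they guarantee only stationarity or local optimality. He, He, Chen and Guan [1] took another route for univariate problems. Their algorithm, CPCA, replaces each objective by a polynomial proxy, averages the coefficient vectors, and minimizes the result at every agent. They left two directions open: multivariate objectives and lower communication.

These two aims conflict. A proxy of degree $m$ in $d$ variables has $\binom{d+m}{m}$ coefficients, although the answer is a single number or point. For quadratics on a ball, a few matrix-vector products find the global minimum [2], and the matrix never has to be sent. It is therefore natural to ask whether an adaptive exchange can replace the coefficient vector in general.

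Existing lower bounds do not decide this question. The bounds of [3], [4] for strongly convex quadratics are nearly linear in $d$. The exponential bound of [4] for Lipschitz objectives uses bump functions, which are not low-degree polynomials. The works [5], [6] treat regression, linear programming and other convex problems, and [7] counts real-valued messages for solving a univariate polynomial equation. The closest work is that of Dudeja and Hsu [8] on tensor PCA, which obtains resource bounds of order up to $d^m$. There, many machines observe a signal of order one in noise of spectral norm of order $\sqrt d$. In our normalization this corresponds to an accuracy of order $d^{-1/2}$.

Constant accuracy is the main difficulty. The coefficient tensor of a form bounded on the ball has squared Frobenius norm $\mathcal O(d^{m-1})$, so it has no room for $d^m$ orthogonal features of constant size, one for each input bit. Instead, we store $\Theta(d^{m-1})$ pairs of vectors in the objective and let the optimization run a test on each pair. The test costs $\Omega(d)$ bits per pair, yet it is expressed by a bounded polynomial of low degree in $\mathcal O(d)$ variables.

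The contributions are as follows. Throughout, the degree is fixed, $d$ is large, and the local objectives are bounded by one.

1) We prove that $\Omega(d^m)$ bits must cross any balanced cut at a small constant accuracy, for $m\ge3$ on the ball and $m\ge2$ on the box (Theorem 10). The bound covers all randomized interactive protocols, whether they return the value or a minimizer. To our knowledge it is new even for two agents and cubic forms.
2) In the same cases, we prove a total cost of $\Omega(Nd^m)$ on every connected network with $2\le N\le 2^d$ agents, at accuracy a small multiple of $1/N$.
3) We match these bounds up to a factor $\log(N/\epsilon)$ by aggregating proxies, and show that quadratics on the ball need only nearly linear communication. These two upper bounds use known ideas.

Section II gives preliminaries and the problem. Section III presents the algorithms. Section IV constructs the hard objectives, and Section V proves the lower bound. Section VI concludes.

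*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|p\|_X=\max_X|p|$. The $i$-th entry of $v$ is $v(i)$, and $e_i$ is the $i$-th basis vector. The letter $C$ denotes absolute constants. Asymptotic notation may hide dependence on $m$. Information is measured in nats.

## II. Preliminaries and Problem Formulation

### A. Random Arrays

A random variable $W$ is *$v$-subgaussian* if $\mathbb Ee^{\lambda W}\le e^{\lambda^2v/2}$ for all $\lambda$. Then $(\mathbb E|W|^q)^{1/q}\le C\sqrt{qv}$ for $q\geq1$. A centered $1$-Lipschitz function of a uniform point of $\mathbb S^{n-1}$ is $(C/n)$-subgaussian. If $\alpha$ is uniform on $\mathbb S^{n-1}$ or on $\{\pm n^{-1/2}\}^n$, then $\langle\alpha,x\rangle$ is $(1/n)$-subgaussian for every unit $x$. See [9] for background.

For an array $T$ of order $q$, let $\|T\|$ be the maximum of the multilinear form $|T(x_1,\dots,x_q)|$ over unit vectors.

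**Lemma 1.** *Let $T$ be a random array of order $q$ with all sides at most $n$. If $T(x_1,\dots,x_q)$ is $(1/n)$-subgaussian for all unit vectors, then $\mathbb P(\|T\|>u)\le2(5q)^{qn}e^{-nu^2/8}$.*

*Proof.* Each sphere has a $1/(2q)$-net with at most $(5q)^n$ points, and $\|T\|$ is at most twice the maximum over the nets. Apply a union bound. □

**Lemma 2.** *For $\gamma\in(0,1)$ there is an integer $K$ such that, for every $n$, some bilinear map $\Psi:\mathbb R^n\times\mathbb R^n\to\mathbb R^{Kn}$ satisfies $\big|\|\Psi(x,y)\|-1\big|\le\gamma$ for all unit $x,y$.*

*Proof.* Take independent $\mathcal N(0,1/(Kn))$ coefficients. For fixed $x,y$, the inequality holds with $\gamma/2$ except with probability $2e^{-\gamma^2Kn/C}$. For large $K$, it thus holds on a product of two $\gamma/8$-nets with positive probability. Then $\|\Psi\|\le(1+\gamma/2)/(1-\gamma/4)\le2$, so passing from the nets to the spheres adds at most $\gamma/2$. □

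### B. Spherical Harmonics

We use the following facts [10]. With the uniform probability measure, $L^2(\mathbb S^{n-1})$ is the orthogonal sum of the spaces $\mathcal H_q$ of harmonics of degree $q$. Each is irreducible under the maps $(\rho(R)\phi)(z)=\phi(Rz)$, $R\in O(n)$. Its dimension satisfies $h_q\le(2en/q)^q$ for $1\le q\le n$. An orthonormal basis $(Y_i)$ of $\mathcal H_q$ obeys

$$\sum_iY_i(x)Y_i(y)=h_qP_q(\langle x,y\rangle),\qquad P_q(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^q,\tag{1}$$

where $\xi$ is a coordinate of a uniform point of $\mathbb S^{n-2}$. In particular, the projection of $\phi$ onto $\mathcal H_q$ has norm at most $\sqrt{h_q}\|\phi\|_{L^1}$. For operators $A,B$ on $\mathcal H_q$ and a Haar-distributed $R$, Schur's lemma gives

$$\mathbb E\|A\rho(R)B\|_{\rm HS}^2=\|A\|_{\rm HS}^2\|B\|_{\rm HS}^2/h_q.\tag{2}$$

### C. Problem Formulation

Let $N\ge2$ agents be joined by a known, connected, undirected graph. They must solve

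$$f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\tag{3}$$

where only agent $i$ knows $f_i$.

**Assumption 1.** *The set $X$ is the Euclidean unit ball of $\mathbb R^d$ or the box $[-1,1]^d$. Every $f_i$ lies in the set $\mathcal P_m(X)$ of polynomials $p$ of total degree at most $m$ with $\|p\|_X\le1$.*

**Assumption 2.** *Agents send bits over the links for any finite number of rounds. They have unlimited local computation, and both private and shared randomness. In every round, both ends of a link know how many bits will be sent in each direction, so silence carries no information.*

Let $\epsilon\in(0,1/2)$. A protocol is *$\epsilon$-accurate* if, on every input, a designated agent is correct with probability at least $2/3$. In the value version it must return a number within $\epsilon$ of $f^*$. In the point version it must return $x\in X$ with $f(x)\le f^*+\epsilon$. Our theorems hold for both versions.

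## III. Algorithm Development

### A. Aggregation of Proxies

The first algorithm is a finite-precision, spanning-tree form of the scheme in [1].

**Theorem 3.** *Under Assumptions 1–2, a deterministic $\epsilon$-accurate protocol sends at most $\lceil\binom{d+m}m\log_2(1+4N/\epsilon)\rceil$ bits on each link of a spanning tree.*

*Proof.* The set $\mathcal P_m(X)$ is the unit ball of a normed space of dimension $D=\binom{d+m}m$. For $\eta=\epsilon/(2N)$, it has an $\eta$-net of at most $(1+2/\eta)^D$ points. Root the tree at the designated agent, and let $N_i$ be the size of the subtree of $i$. After receiving $p_j$ from each child $j$, agent $i$ forms $(f_i+\sum_jN_jp_j)/N_i\in\mathcal P_m(X)$. It rounds this to a net point $p_i$ and sends $p_i$ to its parent.

By induction, $p_i$ is within $N_i\eta$ of the average over the subtree. The root thus knows $f$ to within $\epsilon/2$ uniformly, and it minimizes this proxy. □

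### B. Quadratics on the Ball

The second algorithm uses the known convex reformulation of the trust-region problem [11]; see also [2].

**Theorem 4.** *Under Assumptions 1–2, if $m=2$ and $X$ is the ball, an $\epsilon$-accurate protocol sends $\mathcal O(d\epsilon^{-2}\log^2(dN/\epsilon))$ bits per link.*

*Proof.* Write $f(x)=\langle x,Ax\rangle+\langle b,x\rangle+c$ with $A$ symmetric. Then $\|A\|\le2$ and $\|b\|,|c|\le1$, and the same holds for each $f_i$. By rounding and summing along a tree, the root obtains $b$, $c$, or $Ax$ for any $x\in X$ to within $\eta$. This takes $\mathcal O(d\log(dN/\eta))$ bits per link.

The root runs $T=\mathcal O(\epsilon^{-1}\log(d/\epsilon))$ power iterations on $I-A/4$ from a random unit vector. With probability at least $2/3$, this gives a unit $w$ with $\langle w,Aw\rangle\le\lambda_{\min}(A)+\epsilon/2$. Put

$$\lambda=\min\{\langle w,Aw\rangle-\epsilon,\,0\},\qquad \tilde f(x)=f(x)+\lambda(1-\|x\|^2).$$

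The function $\tilde f$ is convex, is at most $f$ on $X$, and equals $f$ on the sphere. After $\mathcal O(1/\epsilon)$ projected gradient steps, the root has $x$ with $\tilde f(x)\le f^*+\epsilon$. If $\lambda=0$, it stops. Otherwise it moves from $x$ to the sphere along whichever of $\pm w$ has nonpositive directional derivative. This raises $\tilde f$ by at most $4\langle w,(A-\lambda I)w\rangle=4\epsilon$. One more product evaluates $f$ at the final point.

The spectrum of $I-A/4$ lies in $[1/2,3/2]$, so each iteration of either kind amplifies rounding errors by at most a constant factor. Taking $\eta=2^{-CT}$ keeps them far below $\epsilon$, and the total error remains $\mathcal O(\epsilon)$. Rescaling $\epsilon$ completes the proof. □

## IV. Construction of Hard Objectives

From now on, either $X$ is the ball and $m\ge3$, or $X$ is the box and $m\ge2$. We call these the *hard cases*.

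### A. Mixing Couplings

Let $\mu$ be uniform on $\mathbb S^{n-1}$ or on $\{\pm n^{-1/2}\}^n$. Consider, for large $n$, a probability measure $\nu\ll\mu\times\mu$ with both marginals equal to $\mu$. We call it *$c$-mixing* if

$$\int\phi(\alpha)\psi(\beta)\,d\nu\ge(1-\eta_n)\|\phi\|_{L^1}\|\psi\|_{L^1}-e^{-cn}\|\phi\|_{L^2}\|\psi\|_{L^2}\tag{4}$$

for all nonnegative $\phi,\psi\in L^2(\mu)$, where $\eta_n\to0$ does not depend on $\phi,\psi$.

For $\ell\le n$, take $J=\ell^{m-1}$ pairs $(\alpha_j,\beta_j)$ indexed by $j\in\{1,\dots,\ell\}^{m-1}$. Under $\mathbb P_0$ they are independent with law $\mu\times\mu$. Under $\mathbb P_1$, one uniformly chosen pair has law $\nu$ instead. The vectors form arrays $\boldsymbol\alpha,\boldsymbol\beta$ of order $m$. For $v=(v_1,\dots,v_{m-1})\in(\mathbb R^\ell)^{m-1}$, put

$$\boldsymbol\alpha(v)=\sum_jv_1(j_1)\cdots v_{m-1}(j_{m-1})\,\alpha_j,$$

and likewise for $\boldsymbol\beta$. Each array has law $\mu^J$ under both measures. By Lemma 1, there is $L=L(m)$ such that, with probability $1-o(1)$,

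$$m\|\boldsymbol\alpha\|\le L,\qquad m\|\boldsymbol\beta\|\le L.\tag{5}$$

On this event, moving each $v_a$ by at most $E$ within the unit ball moves $\boldsymbol\alpha(v)$ and $\boldsymbol\beta(v)$ by at most $LE$.

The rest of this section proves the following theorem.

**Theorem 5.** *In each hard case there are constants $c,M,\Delta,p_0>0$ and $\theta$, depending only on $m$, with the following property. For large $d$ there are $\ell\le n$, both $\Theta(d)$, a $c$-mixing $\nu$, and polynomials*

$$F=F_0+A[\boldsymbol\alpha]+B[\boldsymbol\beta]$$

*whose three terms have degree at most $m$, such that:*

*(a) $F_0$ is fixed and $A,B$ are linear maps, with $\|F_0\|_X\le M$ and $\|A[T]\|_X,\|B[T]\|_X\le M\|T\|$ for every real array $T$;*

*(b) $\mathbb P_0(\max_XF\le\theta)=1-o(1)$ and $\mathbb P_1(\max_XF\ge\theta+\Delta)\ge p_0$.*

### B. The Ball: A Test Made of Eight Bilinear Steps

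Let $\mu$ be uniform on $\mathbb S^{n-1}$, and let $U_1,\dots,U_8:\mathbb R^r\to\mathbb R^{n\times n}$ be linear. For $s=(s_1,\dots,s_8)\in(\mathbb S^{r-1})^8$, define

$$z_0=\alpha,\qquad z_l=U_l(s_l)z_{l-1},\qquad S(\alpha,\beta)=\max_s\langle\beta,z_8\rangle.\tag{6}$$

Call $\alpha$ *$\gamma$-regular* if $\big|\|z_l\|^2-1\big|\le\gamma$ for all $l$ and all $s$.

**Lemma 6.** *There are absolute constants $L_0\ge1$ and $p>0$ such that, for each $\gamma\in(0,1/2)$, the following holds for some $c>0$ and all large $n$. There are $r\le n$, linear maps with $\|U_l(s)\|\le L_0\|s\|$, and a $c$-mixing $\nu$ such that:*

*(i) with $\mu\times\mu$-probability at least $1-e^{-cn}$, $\alpha$ is $\gamma$-regular and $S(\alpha,\beta)\le\gamma$;*

*(ii) with $\nu$-probability at least $p$, $S(\alpha,\beta)\ge p$.*

*Proof.* Let $r=\lfloor\delta n\rfloor$, with $\delta=\delta(\gamma)$ small. Let the maps $\tilde U_l$ have independent $\mathcal N(0,1/n)$ coefficients. Put $U_l(s)=\tilde U_l(s)R_l$, where the $R_l$ are independent Haar orthogonal matrices. The families $(U_l)$ and $(\tilde U_l)$ have the same law. By Lemma 1, the norm bound holds with an absolute $L_0$ and probability $1-o(1)$.

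First, we prove (i). Fix $s,\alpha,\beta$. The ratios $\|z_l\|^2/\|z_{l-1}\|^2$ have law $\chi_n^2/n$, and $z_8$ has a uniform direction. So the inequalities in (i) hold at this $s$, with $\gamma/2$ in place of $\gamma$, except with probability $Ce^{-\gamma^2n/C}$. Under the norm bound, $\|z_l\|^2$ and $\langle\beta,z_8\rangle$ are $C$-Lipschitz in $s$. It therefore suffices to check a net of $(C/\gamma)^{8r}$ points. For small $\delta$, failure on the net has probability at most $e^{-2cn}$ for some $c>0$. Average over $(\alpha,\beta)$ and apply Markov's inequality. This gives (i) with probability $1-o(1)$ over the maps.

Second, we define $\nu$. For each $l$ independently, draw a uniform $s_l$ and take a singular value decomposition

$$\tilde U_l(s_l)/L_0=P\,\mathrm{diag}(\lambda_i)\,Q^{\top},\qquad 0\le\lambda_i\le1.$$

Draw independent signs $\omega_i$ with means $\lambda_i$, and put $\tilde O_l=P\,\mathrm{diag}(\omega_i)Q^\top$ and $O_l=\tilde O_lR_l$. These matrices are orthogonal, and $\mathbb E[O_l\mid s_l]=U_l(s_l)/L_0$.

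Draw $\alpha\sim\mu$ and set $y=O_8\cdots O_1\alpha$. Then draw $\beta$ from the harmonic measure of the unit ball at the point $y/2$, so that

$$\mathbb E[Y(\beta)\mid y]=2^{-q}Y(y),\qquad Y\in\mathcal H_q.\tag{7}$$

Let $\nu$ be the law of $(\alpha,\beta)$. It has a bounded density and uniform marginals.

Third, we prove (ii). By (7), $\mathbb E[\beta\mid\alpha,s]=z_8/(2L_0^8)$. By (i), $\mathbb E\|z_8\|^2\ge1/4$ for large $n$. Hence $\mathbb E\langle\beta,z_8\rangle\ge1/(8L_0^8)$. Since $\langle\beta,z_8\rangle\le L_0^8$, claim (ii) follows with $p=1/(16L_0^{16})$.

Finally, we prove (4). Fix maps $\tilde U_l$ that obey the norm bound, and define $(M_l\phi)(z)=\mathbb E\phi(\tilde O_lz)$. This operator is a contraction and preserves every $\mathcal H_q$. Let $O,\hat O$ be independent copies of $\tilde O_l$, and let $z\sim\mu$. By (1),

$$\|M_l|_{\mathcal H_q}\|_{\rm HS}^2=h_q\,\mathbb EP_q(W),\qquad W=\langle Oz,\hat Oz\rangle.$$

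Let $s$ be the seed used to draw $O$, and put $\bar O=\tilde U_l(s)/L_0$. Split

$$W=\Big(W-\frac{\operatorname{tr}(O^\top\hat O)}n\Big)+\frac{\operatorname{tr}((O-\bar O)^\top\hat O)}n+\frac{\operatorname{tr}(\bar O^\top\hat O)}n.$$

Given $O,\hat O$, the first term is a centered $2$-Lipschitz function of $z$. Given $s,\hat O$, the second is a sum of $n$ independent centered terms bounded by $2/n$. Given $\hat O$, the third is a linear function of $s$ bounded by one on $\mathbb S^{r-1}$. Each term is therefore $(C/r)$-subgaussian. By (1), $|P_q(W)|\le\mathbb E_\xi(|W|+|\xi|)^q$, and Minkowski's inequality gives

$$\|M_l|_{\mathcal H_q}\|_{\rm HS}^2\le h_q(Cq/r)^{q/2}.\tag{8}$$

Let $T_q$ be the restriction of $\rho(R_1)M_1\cdots\rho(R_8)M_8$ to $\mathcal H_q$. Writing $\phi_q,\psi_q$ for the harmonic components, (7) gives

$$\int\phi(\alpha)\psi(\beta)\,d\nu=\sum_{q\ge0}2^{-q}\langle\phi_q,T_q\psi_q\rangle.\tag{9}$$

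By (2) and (8), $\mathbb E_R\|T_q\|_{\rm HS}^2\le h_q(Cq/r)^{4q}$. Hence, for $1\le q\le n$ and a constant $C_\delta\ge1$,

$$\mathbb E_R\big[h_q\|T_q\|\big]\le h_q^{3/2}(Cq/r)^{2q}\le\big(C_\delta\sqrt{q/n}\big)^q.$$

Put $q_0=\lfloor n/(4C_\delta^2)\rfloor$. For $1\le q\le q_0$, the last expression is at most $2^{-q}$, and it tends to zero for each fixed $q$. Its sum over this range is thus $o(1)$. By Markov's inequality, there is a sequence $\eta_n\to0$ such that

$$\sum_{q=1}^{q_0}h_q\|T_q\|\le\eta_n$$

with probability $1-o(1)$ over the $R_l$.

In (9), the term $q=0$ equals $\|\phi\|_{L^1}\|\psi\|_{L^1}$. The terms $1\le q\le q_0$ total at most $\eta_n\|\phi\|_{L^1}\|\psi\|_{L^1}$ in absolute value. The remaining terms total at most $2^{-q_0}\|\phi\|_{L^2}\|\psi\|_{L^2}$. This proves (4), after decreasing $c$. All required events have probability $1-o(1)$, so suitable maps exist. □

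### C. The Ball: Encoding the Test

*Proof of Theorem 5 for the ball.* Set $\ell=n$ and $\kappa=p/10$, and enlarge $L$ so that $L\ge L_0$. We choose several weights first and $\gamma$ last. This order is possible because $L_0$ and $p$ do not depend on $\gamma$. Assume (5), and assume that every $\alpha_j$ is $\gamma$-regular. Since $J$ is polynomial in $n$, this has probability $1-o(1)$ under both measures.

First, we work on a product $\Sigma$ of unit spheres. Its $b=m+16$ blocks are $v_1,\dots,v_{m-1},u_0,\dots,u_8\in\mathbb R^n$ and $s_1,\dots,s_8\in\mathbb R^r$. Define

$$\begin{aligned}H={}&\tau_*\sum_{a=1}^{m-1}\Big(\sum_iv_a(i)^3-1\Big)+\tau_0\big(\langle\boldsymbol\alpha(v),u_0\rangle-1\big)\\&+\sum_{l=1}^8\tau_l\big(\langle U_l(s_l)u_{l-1},u_l\rangle-1\big)+\langle\boldsymbol\beta(v),u_8\rangle.\end{aligned}\tag{10}$$

The first term selects an index $j$, the next two follow the path (6) from $\alpha_j$, and the last compares its endpoint with $\beta_j$.

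At a point of $\Sigma$, let $j_a$ index a largest entry of $v_a$. Let $(z_l)$ be the path from $\alpha_j$ with seeds $s$. Put $E_*=\max_a\|v_a-e_{j_a}\|$ and $E_l=\|u_l-z_l\|$. We have

$$\sum_iv_a(i)^3\le v_a(j_a)=1-\tfrac12\|v_a-e_{j_a}\|^2,\qquad\langle z_l,u_l\rangle-1=\tfrac12\big(\|z_l\|^2-1-E_l^2\big).$$

Replacing $\boldsymbol\alpha(v)$ or $\boldsymbol\beta(v)$ by $\alpha_j$ or $\beta_j$ changes the corresponding inner product by at most $LE_*$. Replacing $U_l(s_l)u_{l-1}$ by $z_l$ changes it by at most $LE_{l-1}$. Therefore

$$H\le S(\alpha_j,\beta_j)+\gamma\sum_{l=1}^8\tau_l+\sum_{l\in\{*,0,\dots,8\}}\big(\lambda_lE_l-\tfrac12\tau_lE_l^2\big),$$

where $\lambda_8=1$, $\lambda_l=L\tau_{l+1}$ for $0\le l\le7$, and $\lambda_*=L(\tau_0+1)$. Choose $\tau_l=5\lambda_l^2/\kappa$ in the order $8,7,\dots,0,*$. Each of the ten summands is then at most $\kappa/10$.

Conversely, take any $j$, an optimal $s$ in (6), $v_a=e_{j_a}$ and $u_l=z_l/\|z_l\|$. Since $\|z_l\|/\|z_{l-1}\|\ge1-\gamma$, this gives $H\ge S(\alpha_j,\beta_j)-\gamma(1+\sum_{l=1}^8\tau_l)$. We require $\gamma(1+\sum_{l=1}^8\tau_l)\le\kappa$. Then

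$$\Big|\max_\Sigma H-\max_jS(\alpha_j,\beta_j)\Big|\le2\kappa.\tag{11}$$

Next, we pass to a single ball. Rename the blocks $x_1,\dots,x_b$, and add blocks $y_{aa'}\in\mathbb R^{Kn}$ for $a<a'$. Take $\Psi$ from Lemma 2, viewing $\mathbb R^r$ as a subspace of $\mathbb R^n$. On the ball $\|x\|^2+\|y\|^2\le3b/2$, consider

$$G=\sum_{a<a'}\langle y_{aa'},\Psi(x_a,x_{a'})\rangle,\qquad\Gamma=\|y\|\Big(\sum_{a<a'}\|x_a\|^2\|x_{a'}\|^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $|G|\le(1+\gamma)\Gamma$. Also $\Gamma\le\|y\|\|x\|^2\sqrt{(b-1)/(2b)}$, and for $y\ne0$ equality holds exactly when all $\|x_a\|$ agree. So $\Gamma$ attains its maximum $\Gamma^*$ exactly when every $\|x_a\|=1$ and $\|y\|^2=b/2$.

Let $M_1$ bound $|H|$ and the Lipschitz constant of $H$ on this ball. It can be chosen independently of $n$ and $\gamma$. The function $\Gamma$ depends only on $b+1$ norms. By compactness there is $\delta_0>0$, also independent of $n$ and $\gamma$, such that $\Gamma>\Gamma^*-\delta_0$ implies $\mathrm{dist}(x,\Sigma)\le\kappa/M_1$. Set

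$$F=H+\tau(G-\Gamma^*),\qquad\tau=2M_1/\delta_0,$$

and now fix $\gamma$ so that also $\gamma\tau\Gamma^*\le\kappa$.

If $\Gamma>\Gamma^*-\delta_0$, then $F\le\max_\Sigma H+2\kappa$. Otherwise $F\le-M_1+\kappa\le\max_\Sigma H+\kappa$. In the other direction, take a maximizer $x\in\Sigma$ of $H$, and take $y$ of norm $\sqrt{b/2}$ parallel to $(\Psi(x_a,x_{a'}))_{a<a'}$. Then $G\ge(1-\gamma)\Gamma^*$, so $F\ge\max_\Sigma H-\kappa$. With (11), this yields

$$\Big|\max F-\max_jS(\alpha_j,\beta_j)\Big|\le4\kappa.$$

Lemma 6 now gives (b) with $\theta=5\kappa$, $\Delta=\kappa$ and $p_0=p/2$. There are at most $(b+b^2K)n$ variables. Take $n=\lfloor d/(b+b^2K)\rfloor$, add unused variables, and rescale to the unit ball. The terms containing $\boldsymbol\alpha$ or $\boldsymbol\beta$ have degree $m$, and all other nonconstant terms are cubic. All weights depend only on $m$, which gives (a). □

### D. The Box

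On the box, a quadratic polynomial can run the test. We combine random parity equations, as in [12], with the pattern-matrix idea of [13].

Let $n=2t$, $r=\lfloor t/10\rfloor$, and let $\mu$ be uniform on $\{\pm n^{-1/2}\}^n$. Write $\tilde\alpha=\sqrt n\alpha$ and $\tilde\beta=\sqrt n\beta$. Let $\chi:\{\pm1\}^2\to\{\pm1\}$ equal $-1$ only at $(-1,-1)$. For each $i\le t$, choose a triple $(i_1,i_2,i_3)\in\{1,\dots,r\}^3$, and put

$$y_i=\tilde\alpha(i)\tilde\beta(i)\chi\big(\tilde\alpha(t+i),\tilde\beta(t+i)\big),\qquad g_i(s)=s(i_1)s(i_2)s(i_3).$$

Let $S(\alpha,\beta)$ be the largest fraction of the equations $y_i=g_i(s)$ satisfied by any $s\in\{\pm1\}^r$.

**Lemma 7.** *For an absolute $c>0$ and large even $n$, there are triples and a $c$-mixing $\nu$ such that $S=1$ under $\nu$, while $S\le3/4$ with $\mu\times\mu$-probability at least $1-e^{-cn}$.*

*Proof.* Under $\mu\times\mu$, the vector $y$ is uniform, even given $\alpha$ or given $\beta$. Hoeffding's inequality gives $\mathbb P(S>3/4)\le2^re^{-t/8}$, which is exponentially small.

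Call $I\subseteq\{1,\dots,t\}$ *even* if $\prod_{i\in I}g_i\equiv1$. An even set of size $q$ involves at most $3q/2$ variables. For independent uniform triples and $q\le r/2$, the expected number of such sets is at most

$$\binom tq\binom r{\lfloor3q/2\rfloor}\Big(\frac{3q}{2r}\Big)^{3q}\le\big(C\sqrt{q/t}\big)^q.$$

So we can fix triples for which every nonempty even set has size at least $c'n$, with an absolute $c'>0$.

To sample $\nu$, draw $s$ uniformly and condition $\mu\times\mu$ on $y=g(s)$. The marginals are $\mu$, and the density is

$$\mathbb E_s\prod_i(1+y_ig_i(s))=\sum_{I\text{ even}}\prod_{i\in I}y_i.$$

The kernel $\chi$ has operator norm $2^{-1/2}$ under the uniform measure. Hence the kernel $\prod_{i\in I}y_i$ has norm $2^{-|I|/2}$. Different sets $I$ give orthogonal row spaces and orthogonal column spaces, because they use different characters of the first $t$ coordinates. The density minus one thus has operator norm at most $2^{-c'n/2}$, which proves (4). □

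The next lemma replaces the cubic selector in (10). Its first part is a weak form of the stability phenomenon in [14]. Let $\mathcal Z\subset\mathbb R^\ell$ be the convex body with support function $w\mapsto\mathbb E|\langle\xi,w\rangle|$, where $\xi$ is uniform on $\{\pm1\}^\ell$. It lies in the unit ball and contains every $\pm e_i$.

**Lemma 8.** *Every $v\in\mathcal Z$ satisfies $\mathrm{dist}(v,\{\pm e_i\})^4\le C(1-\|v\|^2)$. If $\ell\le\gamma^2n/16$, some linear map $V$ sends $[-1,1]^n$ onto a set within Hausdorff distance $\gamma$ of $\mathcal Z$.*

*Proof.* We may assume $v\ne0$. Put $w=v/\|v\|$ and $W=\langle\xi,w\rangle$. Since $\mathbb E|W|\ge\|v\|$, we have $\mathbb E(|W|-1)^2\le2(1-\|v\|)$. Cauchy–Schwarz and $\mathbb EW^6\le15$ give

$$\mathrm{dist}(w,\{\pm e_i\})^2\le2\Big(1-\sum_iw(i)^4\Big)=\mathbb E(W^2-1)^2\le C\sqrt{1-\|v\|}.$$

As $\|v-w\|=1-\|v\|$, the first claim follows.

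Let the columns of $V$ be independent copies $\xi_i/n$ of $\xi/n$. The image of the box has support function $\frac1n\sum_i|\langle\xi_i,w\rangle|$. By symmetrization and contraction [15], its largest deviation from its mean over unit $w$ has expectation at most $4\sqrt{\ell/n}\le\gamma$. This deviation is the Hausdorff distance. □

*Proof of Theorem 5 for the box.* For $u,u'\in[-1,1]^n$ and $s\in[-1,1]^r$, put

$$\zeta_i=\big(u(i),u(t+i),u'(i),u'(t+i),s(i_1),s(i_2),s(i_3)\big).$$

Let $\Pi\subset\{\pm1\}^7$ consist of the $64$ patterns that satisfy the equation $y_i=g_i(s)$, with $(u,u')$ in the role of $(\tilde\alpha,\tilde\beta)$. With further variables $w_{i,\pi}\in[-1,1]$, define the quadratic

$$Q=\frac1t\sum_{i=1}^t\sum_{\pi\in\Pi}\frac{1+w_{i,\pi}}2\big(\langle\pi,\zeta_i\rangle-6\big).$$

At a sign vector $\zeta_i$, the last factor is $1$ if $\zeta_i=\pi$ and is negative otherwise. Also, $Q$ is affine in $s$ for fixed $w$. Hence $\max_{s,w}Q=S(\alpha,\beta)$ at $(u,u')=(\tilde\alpha,\tilde\beta)$. Moreover, $|Q|\le C$, and $Q$ is $128$-Lipschitz in each of $u/\sqrt n$ and $u'/\sqrt n$.

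For $v_1,\dots,v_{m-1}\in\mathcal Z$, put

$$H=\tau_*\sum_a\big(\|v_a\|^2-1\big)+\tau_0\Big(\frac{\langle\boldsymbol\alpha(v),u\rangle+\langle\boldsymbol\beta(v),u'\rangle}{\sqrt n}-2\Big)+Q.$$

The choice $v_a=e_{j_a}$, $u=\tilde\alpha_j$, $u'=\tilde\beta_j$ shows that $\max H\ge\max_jS(\alpha_j,\beta_j)$.

For the reverse bound, assume (5). Let $\pm e_{j_a}$ be nearest to $v_a$, let $\omega$ be the product of these signs, and let $E_*$ be the largest of these distances. Put $E=\|u/\sqrt n-\omega\alpha_j\|$ and $E'=\|u'/\sqrt n-\omega\beta_j\|$. Since $\|u\|,\|u'\|\le\sqrt n$, Lemma 8 gives

$$\begin{aligned}H\le{}&S(\omega\alpha_j,\omega\beta_j)+\big(128E-\tfrac12\tau_0E^2\big)+\big(128E'-\tfrac12\tau_0E'^2\big)\\&+\big(2L\tau_0E_*-\tau_*E_*^4/C\big).\end{aligned}$$

Choose $\tau_0$ and then $\tau_*$ so that the three brackets always total at most $1/20$.

Obtain $F$ from $H$ by substituting $v_a=Vx_a$, with $x_a\in[-1,1]^n$ and $\ell=\lfloor\gamma^2n/16\rfloor$. On $\|v_a\|\le2$, the Lipschitz constant of $H$ in $v$ depends only on $m$. For a small $\gamma=\gamma(m)$, the substitution thus changes the maximum by at most $1/20$.

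Under $\mathbb P_0$, each pair $\pm(\alpha_j,\beta_j)$ has law $\mu\times\mu$. Lemma 7 and a union bound give $\max F\le0.85$ with probability $1-o(1)$. Under $\mathbb P_1$, $\max F\ge0.95$ with probability $1-o(1)$. This proves (b). There are at most $(m+34)n$ variables, so we can take $n=\Theta(d)$. The degree is at most $m$, and (a) follows from $\|Vx_a\|\le2$. □

## V. Analysis of Communication Complexity

### A. Information Needed to Detect One Coupled Pair

The next lemma is a direct-sum argument in the spirit of [16], [17].

**Lemma 9.** *Let $\nu$ be $c$-mixing, and let $Z$ be generated from $(\boldsymbol\alpha,\boldsymbol\beta)$ by the same channel under $\mathbb P_0$ and $\mathbb P_1$. Suppose that, under $\mathbb P_0$, the two arrays are conditionally independent given $Z$. Put $\mathcal I=I(\boldsymbol\alpha,\boldsymbol\beta;Z)$, computed under $\mathbb P_0$. Then every event $\mathcal E$ determined by $Z$ satisfies*

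$$\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)\le\frac{2\mathcal I}{cnJ}+\frac4{cn}+\eta_n+e^{-cn/2}.$$

*Proof.* We may assume $\mathcal I<\infty$. Under $\mathbb P_0$ and given $Z$, the pair $(\alpha_j,\beta_j)$ has a product density $\phi_j(\alpha)\psi_j(\beta)$ with respect to $\mu\times\mu$. Write $D(\phi)=\int\phi\ln\phi\,d\mu$. The pairs are independent, so

$$\sum_j\mathbb E_0[D(\phi_j)+D(\psi_j)]=\sum_jI(\alpha_j,\beta_j;Z)\le\mathcal I.\tag{12}$$

Set $\phi_j$ to zero wherever it exceeds $e^{cn/2}$. Since $x\ln x\ge-1$, this removes mass at most $2(D(\phi_j)+1)/(cn)$. What remains has $L^2$ norm at most $e^{cn/4}$. Truncate $\psi_j$ likewise and apply (4). This gives

$$1-\int\phi_j\psi_j\,d\nu\le\frac{2(D(\phi_j)+D(\psi_j)+2)}{cn}+\eta_n+e^{-cn/2}.$$

The likelihood ratio of $Z$ under $\mathbb P_1$ with respect to $\mathbb P_0$ is $J^{-1}\sum_j\int\phi_j\psi_j\,d\nu$. Average the last inequality over $j$, integrate over $\mathcal E$, and use (12). □

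### B. The Lower Bound

**Theorem 10.** *Suppose that Assumptions 1–2 hold, with $m\ge3$ if $X$ is the ball and $m\ge2$ if $X$ is the box. There are $\epsilon_m,c_m,d_m>0$, depending only on $m$, such that the following holds for $d\ge d_m$. Partition the agents into $k$ groups, $2\le k\le2^d$, each with at least $\sigma N$ agents. If $\epsilon\le\sigma\epsilon_m$, every $\epsilon$-accurate protocol has an input on which the expected number of bits sent between different groups is at least*

$$c_m\,k\,d^m.$$

*Proof.* First, we define one input distribution that is hard for all groups at once, as in the symmetrization method [18]. Let group $1$ contain the designated agent. Take the objects of Theorem 5 and put $\Lambda^2=5/(p_0c)$. Draw independent arrays $\mathbf g_1,\dots,\mathbf g_k$ with independent $\mathcal N(0,\Lambda^2/n)$ entries, and let $\bar{\mathbf g}$ be their average. Define

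$$\boldsymbol\alpha_i=\boldsymbol\alpha/k+\mathbf g_i-\bar{\mathbf g},\qquad F_1=F_0+A[\boldsymbol\alpha_1]+B[\boldsymbol\beta],\qquad F_i=A[\boldsymbol\alpha_i]\quad(i\ge2).$$

Then $\sum_{i=1}^kF_i=F$. Recall that $n=\Theta(d)$ and $k\le2^d$. By Lemma 1, there is $M'=M'(m)$ such that, with probability $1-o(1)$ under both measures, (5) holds and every $\|F_i\|_X\le M'$. Call this the *good event*.

If group $i$ has $N_i$ agents, give each of them the objective $-\sigma NF_i/(N_iM')$. If $\|F_i\|_X>M'$, give them zero instead. The inputs always satisfy Assumption 1, and on the good event $f=-\sigma F/M'$. Set $\epsilon_m=\Delta/(8M')$. A successful run then maximizes $F$ to within $\Delta/8$.

Second, we turn the protocol into a test. Fix $i\ge2$. Let $b_i$ be the expected number of bits entering or leaving group $i$ under $\mathbb P_0$. Regard group $i$ as one party and all other agents as a second party. In the value version, the second party announces after the run whether its estimate of $\max F$ exceeds $\theta+\Delta/2$.

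In the point version, the second party first obtains such an estimate. By the polynomial inequalities of Markov and Kellogg [19], the partial derivatives of $F$ on $X$ are at most $m^2\|F\|_X$ in absolute value. This is $\mathcal O(1)$ on the good event. So $\mathcal O(d\log d)$ bits describe a point of $X$ at which $F$ is within $\Delta/8$ of its value at the output. The second party sends this point, and group $i$ replies with the value of $F_i$ there, to within $\Delta/8$. The total error is at most $3\Delta/8<\Delta/2$.

Repeat this $R=R(m)$ times with fresh coins, where $R$ makes the probability of a majority of failed runs at most $p_0/4$. Let $\mathcal E$ be the event that most announcements are negative. By Theorem 5(b),

$$\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)\ge p_0/2-o(1).\tag{13}$$

Third, we apply Lemma 9. Let $Y=(\boldsymbol\alpha_l)_{l\ne i}$. Let $Z$ consist of $Y$, all coins of the protocol, and all bits exchanged by the two parties. Given $Y$, the first party's input depends only on $\boldsymbol\alpha$, because $\boldsymbol\alpha_i=\boldsymbol\alpha-\sum_{l\ne i}\boldsymbol\alpha_l$. The second party's input depends only on $\boldsymbol\beta$.

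Under $\mathbb P_0$, the arrays $\boldsymbol\alpha$ and $\boldsymbol\beta$ are independent given $Y$ and the coins. The inputs that produce a given transcript form a product set, so the arrays remain independent given $Z$. For large $d$, Lemma 9 and (13) yield

$$I(\boldsymbol\alpha,\boldsymbol\beta;Z)\ge p_0cnJ/5.\tag{14}$$

Finally, we show that $Y$ supplies at most half of this amount. Consider one entry of $\boldsymbol\alpha$, with value $a$. The corresponding $k-1$ entries of $Y$ are Gaussian, with mean $(a/k)\mathbf 1$ and covariance $(\Lambda^2/n)(I-\mathbf 1\mathbf 1^\top/k)$. The covariance has eigenvalue $\Lambda^2/(nk)$ in the direction $\mathbf 1$. The relative entropy from the centered Gaussian with the same covariance is therefore at most $na^2/(2\Lambda^2)$. The squared entries of $\boldsymbol\alpha$ sum to $J$, so

$$I(\boldsymbol\alpha,\boldsymbol\beta;Y)\le\frac{nJ}{2\Lambda^2}=\frac{p_0cnJ}{10}.$$

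Given $Y$ and the coins, the transcripts form a prefix-free set by Assumption 2. Their entropy is thus at most their expected length. With (14), we get

$$R\big(b_i+\mathcal O(d\log d)\big)\ge p_0cnJ/10=\Omega(d^m).$$

As $m\ge2$, this gives $b_i=\Omega(d^m)$. The input distribution does not depend on $i$, and $\sum_{i\ge2}b_i$ counts each bit at most twice. The expected traffic between groups is therefore $\Omega(kd^m)$, and some input attains at least this average. □

### C. Consequences

**Corollary 1.** *Suppose that Assumptions 1–2 hold in a hard case, and that $d\ge d_m$.*

1) *For two agents and any fixed $\epsilon\le\epsilon_m/2$, the communication complexity of (3) is $\Theta(d^m)$.*
2) *If $\epsilon\le\epsilon_m/3$, every cut with at least $N/3$ agents on each side carries $\Omega(d^m)$ bits in the worst case. If the cut carries at most $W$ bits per round, $\Omega(d^m/W)$ rounds are needed.*
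3) *If $N\le2^d$ and $\epsilon\le\epsilon_m/N$, the optimal total communication on every connected network lies between $\Omega(Nd^m)$ and $\mathcal O(Nd^m\log(N/\epsilon))$.*

*Proof.* Apply Theorem 10 with $(k,\sigma)=(2,1/2)$, $(2,1/3)$ and $(N,1/N)$. The upper bounds are given by Theorem 3. □

Table I summarizes the dependence on the dimension. In the hard cases, a method that sends $\mathcal O(d\log d)$ bits per link per round needs $\Omega(d^{m-1}/\log d)$ rounds on a fixed network, whatever it computes locally.

**TABLE I.** Bits needed on a fixed network at a fixed, sufficiently small accuracy

| Degree | Euclidean ball | Box |
|---|---|---|
| $m=2$ | $\mathcal O(d\log^2d)$ | $\Theta(d^2)$ |
| fixed $m\ge3$ | $\Theta(d^m)$ | $\Theta(d^m)$ |

**Remark 1.** For $m=3$ on the ball, every nonconstant term of $F$ is cubic, so the lower bound holds for cubic forms. The maximum of a cubic form on the ball is the spectral norm of its symmetric tensor. Hence, for some absolute $\epsilon>0$, two parties need $\Omega(d^3)$ bits to approximate the spectral norm of the sum of their symmetric $d\times d\times d$ tensors within a factor $1+\epsilon$.

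## VI. Conclusion

For polynomial objectives of fixed degree and a small fixed accuracy, exchanging whole proxies has the optimal dependence on the dimension. This holds from degree three on the ball and from degree two on the box. Quadratics on the ball need only nearly linear communication. The constants $\epsilon_m$ and $c_m$ in the proof are very small, and we have not optimized them. It remains open to determine the largest accuracy at which $\Omega(d^m)$ bits are needed, to close the $\log(N/\epsilon)$ gap, and to treat other constraint sets.
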